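# A Polynomial-Time Approximation Scheme for Bayes-Optimal Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian fixed-budget best arm identification (BAI) is solved by a dynamic program whose size is exponential in the number of arms. The knowledge gradient (KG) and improved knowledge gradient (iKG) algorithms replace this program by a one-step look ahead. We show that, at a finite budget, both can lose almost all of the attainable probability of correct selection. We then show that the program itself can be solved to any fixed accuracy in polynomial time. For independent normal or Beta–Bernoulli arms and every $\varepsilon>0$, we construct a policy that respects the budget and whose probability of correct selection is within $\varepsilon$ of the Bayes optimum. This holds for every number of arms and every budget. The running time is a function of $\varepsilon$ times a polynomial of fixed degree. The scheme extends to top-$m$ identification, to the identification of sparse feasible sets, and, with an arbitrarily small fraction of extra budget, to arms given by arbitrary finite Markov chains.

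## 1 Introduction

In fixed-budget best arm identification, an agent spreads $n$ noisy samples over $k$ arms, one at a time, and then names the arm it believes to have the largest mean. Given a prior on the means, the policy with the highest probability of correct selection (PCS) solves a dynamic program (DP) [1, 2, 3]. The state of this DP records the posterior of every arm, so its size is exponential in $k$.

The standard methods avoid the DP. They include KG [2, 4], optimal computing budget allocation [5], top-two sampling [6, 7], and the iKG algorithm of Yang, Gao and Ho [1]. Their optimality guarantees mostly concern a fixed set of arms and $n\to\infty$. Finite-budget results include the optimality of KG in special cases [2], a bound for KG under a submodularity assumption [8], and prior-dependent error bounds for elimination [9].

However, these results do not give a tractable policy that comes close to the DP on every instance, at the budget actually available. Even convergence to the rate-optimal allocation need not give exponentially small error [10]. This paper asks whether the curse of dimensionality persists when a small loss in PCS is allowed.

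**Contributions.** It does not. For every $\varepsilon>0$, a policy within $\varepsilon$ of the optimal PCS can be computed in polynomial time (Theorem 2). The arms may all have different priors and sampling variances. In contrast, the loss of KG and iKG can be arbitrarily close to one (Proposition 1). The proof also shows that a nearly optimal policy needs only a bounded number of stages, in each of which every arm follows its own stopping rule. The result concerns computational complexity: its dependence on $\varepsilon$ is far too large for practical use.

The closest earlier work is on budgeted learning [11], where the reward is the mean of the selected arm and constant-factor approximations are known [12, 13]. Approximation schemes are known for probing problems in which one probe reveals an item completely [14, 15]. In BAI an arm can be sampled, set aside and resumed many times, and the PCS depends on the unselected arms too. We know of no earlier approximation scheme for this problem. We borrow block-adaptive policies from [16], Poisson approximation from [17], fluid relaxations of weakly coupled DPs from [18, 19], and nested approximation of conditional laws from [20]. The new steps are a screening rule that separates two scales of arms (Lemma 1) and a duality argument that removes adaptivity at the lower scale (Lemma 4).

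## 2 One-Step Look Ahead and its Limitations

The means $\theta_1,\dots,\theta_k$ are independent, and samples are independent given the means. We consider two models.

- **Normal.** The prior is $\theta_i\sim\mathcal N(\mu_{0,i},\sigma_{0,i}^2)$, and samples are $\mathcal N(\theta_i,\sigma_i^2)$ with $\sigma_i$ known. Put $\kappa=\max\{1,\max_i\sigma_{0,i}/\sigma_i\}$.
- **Bernoulli.** Each $\theta_i$ has a Beta prior, and samples are Bernoulli$(\theta_i)$. Put $\kappa=1$.

In [1] the prior is flat and each arm receives some initial samples. The resulting posterior is a normal instance with $\kappa=1$.

A policy, possibly randomized, makes at most $n$ pulls and then selects an arm. Let $\mathrm{OPT}(n)$ be the supremum over policies of the probability that the selected arm has the largest mean. The probability is over the prior, the samples and the policy.

In the normal model, let $\mu_{t,i}$ and $\sigma_{t,i}^2$ be the posterior mean and variance in round $t$, and let $*$ denote an arm with the largest posterior mean. KG pulls the arm with the greatest expected one-step increase in $\max_i\mu_{t,i}$. The iKG algorithm works with

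$$\sum_{i'\ne *}\exp\Big(-\frac{(\mu_{t,i'}-\mu_{t,*})^2}{2(\sigma_{t,i'}^2+\sigma_{t,*}^2)}\Big).\tag{1}$$

The iKG index of arm $i$ is the decrease in (1) when $\sigma_{t,i}^2$ is replaced by $\sigma_{t+1,i}^2+\sigma_{t+1,i}^4/\sigma_i^2$, where $\sigma^2_{t+1,i}$ is the variance after one more pull. The arm with the largest index is pulled.

**Proposition 1.** *For every $\varepsilon>0$ there are a normal instance with $\kappa=1$ and a budget $n$ such that $\mathrm{OPT}(n)\ge1-\varepsilon$, while KG and iKG both have PCS at most $\varepsilon$.*

## 3 An Approximation Scheme

Throughout, $|\cdot|$ is the $\ell_1$ norm and $O(\cdot)$ hides only absolute constants. Evaluating a distribution function or a quantile, or drawing from a specified distribution, counts as one operation.

### 3.1 Level Instances

We first pass to a finite model. In a *level instance*, the arms are independent finite Markov chains with rational transition probabilities. The states of each chain are arranged in layers, and a pull moves the arm to the next layer. A pull at a terminal state does nothing. Arm $i$ also has a hidden *level* $L_i\in\{0,\dots,J\}$, whose law is determined by the terminal state of its full trajectory. For a state $s$ define

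$$p(s)=\big(\mathbb P(L_i=l\mid s)\big)_{l=1}^J,\qquad w(s)=|p(s)|.$$

Both are martingales along the chain. We call $w(s)$ the *weight*, and assume that the initial weights sum to at most $W$, where $W\ge1$.

A policy ends by selecting a set $I$ of arms. The reward is zero if $I$ contains an arm of level $0$. Otherwise it is a fixed computable function $u\in[0,1]$ of the numbers of arms at each positive level inside and outside $I$. Let $V(n)$ be the optimal expected reward with $n$ pulls.

**Proposition 2.** *For every $\varepsilon\in(0,1/10]$ there are $J,W,u$, depending only on $\varepsilon$, with the following property. Any normal or Bernoulli instance can be converted, in time polynomial in $k,n,\kappa,1/\varepsilon$, into a level instance such that:*

1. *$V(n')\ge\mathrm{OPT}(n')-O(\varepsilon)$ for all $n'\le n$.*
2. *Any policy for the level instance with at most $n$ pulls can be run on the original arms, with PCS at least its expected reward minus $O(\varepsilon)$.*

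### 3.2 Light Arms and Promoted Arms

Only a bounded number of arms are likely ever to have a large weight, and these can be followed individually. The rest will be treated in aggregate. This requires each of them to be negligible compared with the complexity of following the large ones, so we open a gap between the two groups.

Fix $\varepsilon\in(0,1/10]$ and put

$$\Lambda=W/\varepsilon^2,\qquad R=\lceil\Lambda/\varepsilon\rceil,\qquad \alpha_0=\varepsilon^2/(JW).$$

The construction is carried out at scales $r=0,\dots,R-1$. At scale $r$ write $\alpha=\alpha_r$ and $\beta=\alpha_{r+1}=\alpha\gamma$. The small number $\gamma$ is given in (4) and depends only on $\alpha,\varepsilon,J,W$.

**Screening.** Let $U(s)=w(s)$ if $w(s)\ge\alpha$, and let $U(s)=0$ at the other terminal states. Elsewhere, with $s'$ the next state, let

$$U(s)=\max\{0,\ \mathbb E\,U(s')-\Lambda/n\}.\tag{2}$$

To *screen* an arm is to pull it for as long as $w<\alpha$ and $U>0$. The arm is then *promoted* if $w\ge\alpha$, and *retired* otherwise.

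Arms of initial weight at least $\beta$ are screened at time $0$. The others start *light*. A *step* is one pull of a light arm, followed at once by screening if its weight has reached $\beta$. An arm that is still light after $\lfloor\gamma n\rfloor$ pulls, or at a terminal state, also retires.

**Types.** Put

$$M=2W/\alpha,\qquad K=\lceil M/\varepsilon\rceil,\qquad Q=\lceil K/\varepsilon\rceil+K,\qquad c=\lceil\varepsilon n/K\rceil.$$

Promoted arms are pulled in *blocks* of $c$ pulls. The depth-$0$ type of a state $s$ is $p(s)$, rounded down to a fixed grid with $\ell_1$ error at most $\varepsilon/Q$. Its depth-$d$ type consists of its depth-$0$ type and the law of its depth-$(d-1)$ type after one block. This law is rounded to a fixed finite $\varepsilon/Q$-net in total variation. Let $\mathcal T$ be the set of all possible depth-$Q$ types. Its size depends only on $J,Q,\varepsilon$.

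A promoted arm, viewed only through its type, is a *token*. It starts at depth $Q$ and loses one unit of depth with each block. We write $p(j)$ for the rounded vector stored in a type $j$.

**Intensities.** For a light state $s$, let $h_j(s)$ be the probability that a step from $s$ promotes the arm with type $j\in\mathcal T$. The maximal inequality gives $|h(s)|\le w(s)/\alpha\le\gamma$. Let $\tilde P(s,\cdot)$ be the law of the next state given that the step does not promote the arm, with all retired states merged into one. Define

$$g_j(s)=h_j(s)\,\frac{-\log(1-|h(s)|)}{|h(s)|}\quad(j\in\mathcal T),\qquad g_0(s)=\frac1n,$$

with $g_j(s)=0$ if $h(s)=0$. Then $h_j\le g_j\le(1+\gamma)h_j$. Let $A$ be the sum of $g(s)$ over all steps made so far.

**Surrogate reward.** Let $p^0$ be the expected sum of $p$ over the unpromoted arms after the screening at time $0$, and put

$$\rho(A)=\Big(p^0-\sum_{j\in\mathcal T}A_j\,p(j)\Big)_+.\tag{3}$$

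For a set $I$ of tokens, let $\Psi_I(\text{tokens},A)$ be the expected reward of selecting $I$ in the following experiment. The tokens have independent levels given by their rounded vectors. The other arms contribute an independent Poisson$(\rho_l(A))$ count at each level $l\ge1$. We set $\Psi_I=0$ if $I$ contains an unpromoted arm or if there are more than $K$ tokens. Put $\Psi=\max_I\Psi_I$. Each $\Psi_I$ is $1$-Lipschitz in $A$.

### 3.3 A Finite Game

Let $\delta=\varepsilon/|\mathcal T|$. A *position* consists of a multiset of tokens, a vector $a\in(\delta\mathbb N)^{\mathcal T\cup\{0\}}$, and the number $q$ of blocks played. The initial position $\omega_0$ has $a=0$, $q=0$ and the tokens promoted at time $0$. There are three kinds of move.

- A *ticket* of type $j$ adds $\delta$ to $a_j$ and delivers a Poisson$(\delta)$ number of tokens of type $j$.
- A *reservation* adds $\delta$ to $a_0$.
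- A *block* adds one to $q$ and replaces one token by a draw from the law stored in its type.

Moves must preserve

$$a_j\le K+1\ \ (j\in\mathcal T),\qquad q\le Q,\qquad a_0+qc/n\le1+3\varepsilon.$$

The player may stop at any time and receive $\Psi(\text{tokens},a)$. All outcomes of a move with more than $K$ tokens are merged, and they end the game with reward zero.

A deterministic *strategy* $\tau$ is a finite tree of positions. Write $\mathrm{val}(\tau)$ for its expected reward and $a_v$ for the vector at node $v$. Let $D$ bound the number of moves in a play, and let $N$ bound the number of strategies from any position. Both can be chosen to depend only on $\alpha,\varepsilon,J,W$. We may therefore set

$$\gamma=\frac{\varepsilon\delta^2}{MND^3|\mathcal T|}.\tag{4}$$

The light arms must supply the tickets that a strategy uses, within the budget that it reserves. A *configuration* $x$ consists of $A$ and the states of the light arms. A *plan* for $\tau$ gives each light arm a randomized stopping rule at each node. The arm moves by $\tilde P$, resumes where the parent node left it, and uses only its own history and its own randomness.

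Let $z_v$ be the expected sum of $g$ over all steps from the root through node $v$. The *discrepancy* of the plan is

$$\max_v\ \max\Big\{\max_{j\in\mathcal T}|A_j+z_{v,j}-a_{v,j}|,\ (A_0+z_{v,0}-a_{v,0})_+\Big\}.$$

Let $d_\tau(x)$ be its minimum over plans. This is a linear program (Appendix D). With $x_0$ the initial configuration, define

$$\mathrm{Val}_r=\mathbb E\max\{\mathrm{val}(\tau):\ \tau\text{ starts at }\omega_0,\ d_\tau(x_0)\le3\delta\}.$$

**Proposition 3.** *For some $r<R$, we have $\mathrm{Val}_r\ge V(n)-O(\varepsilon)$.*

> **Algorithm 1**
>
> 1. Compute $\mathrm{Val}_r$ for every $r<R$ and keep the best scale.
> 2. Screen the arms of weight at least $\beta$. Choose the best strategy from the resulting position with $d_\tau(x_0)\le3\delta$, together with its plan.
> 3. At each node, first advance the light arms according to the plan and update $A$. If a step promotes an arm with type $j$, mark a uniformly random point of the interval just swept by $A_j$ with that arm. Continue its light trajectory in simulation only, using $\tilde P$ and placing no further marks.
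> 4. Then make the move prescribed at that node. A ticket of type $j$ bought at $a_j$ delivers the arms marked in $[a_j-6\delta,a_j-5\delta)$ on axis $j$. A block consists of $c$ real pulls.
> 5. At a leaf, select the tokens attaining $\Psi$. Stop early if a pull would take the total above $(1+9\varepsilon)n$.

**Proposition 4.** *Fix any scale. For each initial position, fix a strategy $\tau$ and a plan of discrepancy at most $4\delta$. Executing them as in Algorithm 1 gives expected reward at least $\mathbb E\,\mathrm{val}(\tau)-O(\varepsilon)$.*

**Theorem 1.** *For every level instance and every $\varepsilon>0$, one can compute a policy that makes at most $(1+\varepsilon)n$ pulls and has expected reward at least $V(n)-\varepsilon$. Computing and running it takes time $f(\varepsilon,J,W,u)$ times a fixed polynomial in $n$ and the size of the instance.*

For normal and Bernoulli arms the extra budget can be removed, because the optimal PCS is continuous in the relative budget, uniformly over instances.

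**Proposition 5.** *For every normal or Bernoulli instance and all integers $0\le b\le n$,*

$$\mathrm{OPT}(n-b)\ge\mathrm{OPT}(n)-15\,(b/n)^{1/6}.$$

**Theorem 2.** *There is an algorithm that, given a normal or Bernoulli instance, a budget $n$ and $\varepsilon>0$, computes a policy that makes at most $n$ pulls and satisfies*

$$\mathrm{PCS}\ge\mathrm{OPT}(n)-\varepsilon.$$

*Computing and running the policy takes time $f(\varepsilon)\,(kn\kappa)^{O(1)}$, for a computable function $f$.*

## 4 Variant Problems of BAI

Theorem 1 allows the selection of a set of arms, so it also applies to other targets. In *top-$m$ identification* the target is the set of the $m$ largest means. In *feasible arm identification* with one constraint, the target is $\{i:\theta_i\le\theta^\circ\}$ for a given limit $\theta^\circ$. In both problems, PCS is the probability of returning exactly the target set.

**Theorem 3.** *Fix an integer $m\ge1$. Theorem 2 holds, with $f(\varepsilon,m)$ in place of $f(\varepsilon)$, for top-$m$ identification. It also holds for feasible arm identification whenever the prior expected number of feasible arms is at most $m$.*

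## 5 Conclusion

The DP of Bayesian BAI can be solved to any fixed additive accuracy in polynomial time, whereas KG and iKG can be almost as far from it as possible. The function $f$ obtained here is an iterated tower, so we report no experiments. It remains open whether $f$ can be made moderate, and whether the probability of error can be approximated multiplicatively. The proof also leaves open the expected-mean reward of KG, for which the total weight need not be bounded.

## References

[1] L. Yang, S. Gao, C. P. Ho. Improving the knowledge gradient algorithm. *NeurIPS*, 2023.

[2] P. Frazier, W. Powell, S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*, 2008.

[3] Y. Peng, E. Chong, C.-H. Chen, M. Fu. Ranking and selection as stochastic control. *IEEE Trans. Automat. Control*, 2018.

[4] S. Gupta, K. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statist. Plann. Inference*, 1996.

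[5] C.-H. Chen, J. Lin, E. Yücesan, S. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dyn. Syst.*, 2000.

[6] D. Russo. Simple Bayesian algorithms for best-arm identification. *Oper. Res.*, 2020.

[7] C. Qin, D. Klabjan, D. Russo. Improving the expected improvement algorithm. *NeurIPS*, 2017.

[8] Y. Wang, W. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.*, 2018.

[9] A. Atsidakou, S. Katariya, S. Sanghavi, B. Kveton. Bayesian fixed-budget best-arm identification. Preprint, 2022.

[10] Z. Li, Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

[11] O. Madani, D. Lizotte, R. Greiner. Active model selection. *UAI*, 2004.

[12] S. Guha, K. Munagala. Approximation algorithms for budgeted learning problems. *STOC*, 2007.

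[13] A. Goel, S. Khanna, B. Null. The ratio index for budgeted learning, with applications. *SODA*, 2009.

[14] H. Fu, J. Li, P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

[15] D. Segev, S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. *EC*, 2021.

[16] A. Bhalgat, A. Goel, S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[17] J. Li, W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[18] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[19] D. Brown, J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. *Oper. Res.*, 2022.

[20] G. Pflug, A. Pichler. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 2012.

[21] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

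## A Proof of Proposition 1

Take $\ell=\lceil2/\varepsilon\rceil$ *contenders* with prior $\mathcal N(0,1)$ and sampling variance $1$. Choose $n$ so that equal allocation among them finds the best contender with probability at least $1-\varepsilon/3$. Add $n$ *decoys* with prior $\mathcal N(-zS,S^2)$ and sampling variance $S^2$, where $z=\sqrt{12n/\varepsilon}$ and $S$ is large.

Let $E$ be the event that every decoy has its true mean, and all posterior means along its sample sequence, below $-zS/2$. Kolmogorov's inequality gives $\mathbb P(E^c)\le4n/z^2=\varepsilon/3$. Hence $\mathrm{OPT}(n)\ge1-\varepsilon$ for large $S$.

Suppose that $E$ holds and no contender has been pulled. The leader is then a contender, and in each of the $n$ rounds some decoy is still unsampled.

- The KG index of an unsampled decoy is a positive constant times $S$. The KG index of a contender is at most $1$.
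- The iKG index of an unsampled decoy tends to $e^{-z^2/2}-e^{-2z^2/3}>0$ as $S\to\infty$. A contender other than the leader has index $0$. The leader has index at most $n(n+1)/S^2$, because $|\partial_v e^{-a/v}|\le1/v$ for $a\ge0$ and every decoy has variance at least $S^2/(n+1)$.

For large $S$, both algorithms therefore pull only decoys on $E$. They then select a contender without having observed any. Their PCS is at most $1/\ell+\varepsilon/3\le\varepsilon$. ∎

## B Proof of Proposition 2

We treat top-$m$ identification, since BAI is the case $m=1$.

**Levels.** Put $W_0=\max\{2m,4/\varepsilon\}$, $W=W_0+1$ and $J=\lceil W_0^2/\varepsilon\rceil$. The function $G(y)=\sum_i\mathbb P(\theta_i>y)$ decreases continuously from $k$ to $0$. Choose $-\infty\le y_0<\dots<y_J=\infty$ with

$$G(y_l)=(1-l/J)\min\{W_0,k\}.$$

Let $L_i=l$ if $\theta_i\in(y_{l-1},y_l]$, and $L_i=0$ if $\theta_i\le y_0$. Give reward one if $I$ consists of $m$ arms whose levels are positive and exceed all other levels, and zero otherwise.

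Reward one implies correct selection. The converse can fail only if two arms share a positive level, or if fewer than $m$ arms have a positive level. The first event has probability at most $J(W_0/J)^2\le\varepsilon$. The second is null if $k\le W_0$. Otherwise it has probability at most $4/W_0\le\varepsilon$, by Chebyshev's inequality.

**Chains.** A Bernoulli arm is already a layered chain, whose state is its numbers of pulls and successes up to layer $n$.

For a normal arm, let $S_t$ be the sum of its first $t$ samples, each centered at $\mu_{0,i}$ and divided by $\sigma_i$. Put $t_0=\sigma_i^2/\sigma_{0,i}^2$ and $\lambda_t=1+1/(t+t_0)$. Given the first $t$ samples,

$$S_{t+1}\sim\mathcal N(\lambda_tS_t,\lambda_t),\qquad \frac{\theta_i-\mu_{0,i}}{\sigma_i}\sim\mathcal N\Big(\frac{S_t}{t+t_0},\frac1{t+t_0}\Big).$$

For $t\ge1$, changing $S_t$ by $\Delta$ changes either law by at most $|\Delta|$ in total variation. Also $\operatorname{Var}S_t\le2n^2\kappa^2$. Thus, with probability at least $1-\varepsilon$, all these sums for all arms lie in $[-B,B]$, where $B^2=2kn^3\kappa^2/\varepsilon$.

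Take a grid on $[-B,B]$ of mesh $\varepsilon/(kn)$ that contains $0$. Perturb the model by drawing $S_{t+1}$ from the law at the grid point nearest $S_t$, and $\theta_i$ from the posterior at the grid point nearest $S_n$. The total variation changes of the individual arms sum to at most $2\varepsilon$.

In the perturbed model the rounded sums form a Markov chain of polynomial size. The unrounded value $S_{t+1}$ can be simulated from the rounded values at times $t$ and $t+1$, so observing it only adds randomization.

Finally, round all transition and level probabilities to rationals, at a total cost of $\varepsilon$ in total variation. The initial weights then sum to at most $W_0+3\varepsilon\le W$. Both claims follow. ∎

## C Proof of Propositions 3 and 4

Call a policy *regular* if it screens arms as in Section 3.2, pulls promoted arms only in blocks, and plays at most $Q$ blocks. It may also pull retired arms. A retired arm *leaks* when its weight first reaches $\alpha$. Let $\zeta$ be the expected total weight of the leaking arms at the moments when they leak.

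By the maximal inequality, the expected number of promoted arms is at most $W/\alpha$. More than $K$ arms are therefore promoted with probability at most $\varepsilon$.

**Lemma 1.** *At some scale there is a regular policy with expected reward at least $V(n)-\varepsilon$ and $\zeta\le2\varepsilon$. It makes at most $n$ steps and always satisfies $A_0+qc/n\le1+\varepsilon$.*

*Proof.* Let $\pi$ be optimal. Assign a pull to scale $r$ if the largest weight that the arm has had before that pull lies in $[\alpha_{r+1},\alpha_r)$. Each pull belongs to at most one scale. Choose a scale with at most $n/R$ pulls in expectation.

Run $\pi$, but perform the screenings and blocks in advance, and hand their results to $\pi$ only when it asks for them. Stop if more than $K$ arms are promoted, which costs at most $\varepsilon$. Blocks add at most $c-1\le\varepsilon n/K$ unrequested pulls per promoted arm. This gives $A_0+qc/n\le1+\varepsilon$ and $q\le n/c+K\le Q$.

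An arm that retires after screening has $U=0$. By (2), from then until it leaks, $U$ minus $\Lambda/n$ times its number of further pulls is a supermartingale. Those pulls are pulls of $\pi$ at the chosen scale. Since $U\ge0$, and $U=w$ at a leak, these arms contribute at most $(\Lambda/n)(n/R)\le\varepsilon$ to $\zeta$.

Among the arms that retire on reaching $\lfloor\gamma n\rfloor$ pulls, at most $1/\gamma$ are pulled again. Each has weight below $\beta$ when this is decided. By optional stopping they contribute at most $\beta/\gamma=\alpha\le\varepsilon$. ∎

**Lemma 2.** *For a regular policy, let $\bar u(I)$ be the conditional expected reward of selecting $I$, given the final history. Then*

$$\mathbb E\max_I\big|\bar u(I)-\Psi_I(\mathrm{tokens},A)\big|=O(\varepsilon+\zeta).$$

*Proof.* Let $X$ be the sum of $p(s)$ over the arms that have neither been promoted nor leaked. Treat each step, including its screening, as one transition. At the end of the run, Doob's decomposition reads

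$$X=p^0-B-B'+\mathcal M.$$

Here $\mathcal M$ is a mean-zero martingale. The vector $B\ge0$ sums the conditional expectations of the vectors removed by promotion during steps. The vector $B'\ge0$ does the same for leaks, so $\mathbb E|B'|=\zeta$.

Fix a level $l$. The contribution $y$ of one arm to $X_l$ lies in $[0,\alpha]$. If a transition takes it to $y'$, with $e=y-\mathbb Ey'\ge0$, then conditionally on the past

$$\operatorname{Var}y'\le\mathbb Ey'^2-y^2+2\alpha e.$$

For the screening at time $0$, use $\operatorname{Var}y'\le\mathbb Ey'^2$. Summing over transitions gives

$$\mathbb E\mathcal M_l^2\le\alpha\,\mathbb EX_l+2\alpha\,\mathbb E(B_l+B'_l)\le2\alpha p^0_l.$$

Hence $\mathbb E|\mathcal M|\le\sqrt{2J\alpha W}\le\sqrt2\,\varepsilon$.

A step from $s$ changes $B-\sum_jA_jp(j)$ by at most $(\varepsilon/Q+\gamma)|h(s)|$ in norm. The expected sum of $|h(s)|$ over all steps is at most $W/\alpha\le M$. Since $M\le Q$, $\gamma M\le\varepsilon$ and $X\ge0$, we obtain

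$$\mathbb E|X-\rho(A)|=O(\varepsilon+\zeta).\tag{5}$$

Given the history, the levels are independent with the laws specified by the current states. We now pass to the experiment that defines $\Psi_I$, in four changes.

1. Set the levels of the leaked arms to zero. The total variation cost is at most their final total weight, whose expectation is $\zeta$.
2. Replace each arm counted in $X$ by independent Poisson counts with mean vector $p(s)$. This costs at most $w(s)^2\le\alpha w(s)$ per arm, and at most $\alpha W\le\varepsilon$ in expectation overall.
3. Replace the total Poisson mean $X$ by $\rho(A)$. The expected cost is bounded by (5).
4. Round the vectors of the tokens. If there are at most $K$ tokens, this costs at most $K\varepsilon/Q\le\varepsilon$.

These bounds hold simultaneously for all sets of tokens. If $I$ contains an unpromoted arm, then $\bar u(I)$ is at most that arm's weight, which is at most $\alpha$ plus the final leaked weight. The event of more than $K$ tokens contributes at most $\varepsilon$. ∎

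**The Poisson model.** In this auxiliary model, light arms move by $\tilde P$, and blocks follow the rounded laws stored in the types. There are independent unit-rate Poisson processes $\Pi_j$, $j\in\mathcal T$, independent of the light trajectories. A step from $s$ adds $g(s)$ to $A$. It yields one token of type $j$ for each point of $\Pi_j$ in the interval swept by $A_j$. The light arm moves on whether or not it yields a token.

Let $Z$ be the sum of $\sum_{j\in\mathcal T}g_j$ along a $\tilde P$-trajectory from $s$ to retirement, and put $\varphi(s)=\mathbb E_sZ$. For a configuration $x$, let $\varphi(x)$ be the sum of $\varphi$ over its light arms.

**Lemma 3.** *For every light state $s$,*

$$\varphi(s)\le2w(s)/\alpha\le2\gamma,\qquad \mathbb E_sZ^2\le8\gamma\,w(s)/\alpha.$$

*In particular $\varphi(x_0)\le M$. Moreover, a regular policy can be run in the Poisson model, and a model policy with at most $Q$ blocks can be run on the real arms. In each direction the two runs can be coupled to agree with probability $1-O(\varepsilon)$.*

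*Proof.* A real step and a model step from $s$ yield no token with the same probability $1-|h(s)|$. In that case both move by $\tilde P$.

Let $\nu$ be the number of tokens yielded by a model arm run from $s$ to retirement. Then $\mathbb P(\nu\ge1)$ equals the real probability of eventual promotion, which is at most $w(s)/\alpha\le\gamma$. Regard each step as sweeping its intervals continuously. After any token, the chance of another is at most the chance obtained by restarting the current step, so it is at most $\gamma$. Hence

$$\mathbb P(\nu\ge i+1)\le\gamma^i\,w(s)/\alpha\qquad(i\ge0).$$

Given the trajectory, $\nu$ is Poisson$(Z)$. Thus $\mathbb EZ=\mathbb E\nu$ and $\mathbb EZ^2=\mathbb E\nu(\nu-1)$, and the moment bounds follow from $\gamma\le1/2$. Under any policy, some arm yields two tokens with probability at most $\gamma M\le\varepsilon$.

If a model step yields exactly one token, its type has law $h(s)/|h(s)|$, as in a real promotion. Its point is uniform in the swept interval. A real block and a model block can be coupled to give the same type with probability at least $1-\varepsilon/Q$. The coupling of whole runs therefore fails with probability at most $2\varepsilon$.

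To run a regular policy in the model, simulate what the model omits from the appropriate conditional laws. These are the screening paths, the exact states of the tokens, and the pulls of retired arms. Never step an arm after its first token, and stop if the coupling fails. To run a model policy on the real arms, use the marks and simulated continuations of Algorithm 1. ∎

The next lemma says that adaptive sampling of light arms is unlikely to make an infeasible strategy feasible.

**Lemma 4.** *Fix a strategy $\tau$. In the Poisson model, let $x'$ be reached from $x$ by any adaptive sequence of at most $n$ steps. For every $\eta>0$,*

$$\mathbb P\big(d_\tau(x')\le d_\tau(x)-\eta\big)\le\frac{10\gamma\,(\varphi(x)+1)}{\eta^2}.$$

*Proof.* Let $\mathcal Y$ be the set of arrays $y=(y_v)_v$ with $|y|\le1$ and $y_{v,0}\le0$ for all $v$. The discrepancy of a plan equals $\max_{y\in\mathcal Y}\sum_vy_v\cdot(a_v-A-z_v)$. The attainable arrays $z$ form a sum of compact convex sets, one for each arm (Appendix D). The minimax theorem gives

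$$d_\tau(x)=\max_{y\in\mathcal Y}\Phi_y(x),\qquad \Phi_y(x)=\sum_vy_v\cdot(a_v-A)-\sum_iH_y(s_i).$$

Here $H_y(s)$ is the maximum of $\sum_vy_v\cdot z_v$ over plans for a single arm started at $s$. It is zero at the retired state.

Fix a maximizer $y$ at $x$, and write $H=H_y$ and $\bar y=\sum_vy_v$. Doing nothing is a plan, and $y_{v,0}\le0$, so

$$0\le H(s)\le\varphi(s)\le2\gamma.$$

Making one step at the root and then following an optimal plan is also a plan. Therefore

$$e(s):=H(s)-\mathbb EH(s')\ \ge\ \bar y\cdot g(s)\ \ge\ -|g(s)|.\tag{6}$$

A step changes $\Phi_y$ by $H(s)-H(s')-\bar y\cdot g(s)$. By (6), this is at least $-(H(s')-\mathbb EH(s'))$. Hence

$$d_\tau(x')\ge\Phi_y(x')\ge d_\tau(x)-\mathcal M,$$

where $\mathcal M$ is the martingale with increments $H(s')-\mathbb EH(s')$. Their conditional variances satisfy

$$\begin{aligned}\operatorname{Var}H(s')&=\mathbb EH(s')^2-H(s)^2+e(s)\big(H(s)+\mathbb EH(s')\big)\\&\le\mathbb EH(s')^2-H(s)^2+4\gamma\big(e(s)+|g(s)|\big).\end{aligned}$$

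Sum over the steps and take expectations. The squares telescope to at most $2\gamma\,\mathbb E\varphi(x')\le2\gamma\varphi(x)$. The terms $e(s)$ telescope to at most $\varphi(x)$. The terms $|g(s)|$ sum to at most $\varphi(x)+1$. Thus $\mathbb E\mathcal M^2\le10\gamma(\varphi(x)+1)$, and Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 3.** Take the scale and the policy of Lemma 1, and run the policy in the Poisson model. Stop it before any step that would make $\sum_{j\in\mathcal T}A_j>K$. This happens with probability at most $M/K\le\varepsilon$. By Lemmas 1–3,

$$\mathbb E\,\Psi(\text{tokens},A)\ge V(n)-O(\varepsilon).\tag{7}$$

*We first turn this run into a play of the game.* Before a step from $s$, make a ticket or reservation move in every coordinate $j$ with $A_j+g_j(s)>a_j$. A ticket reveals the points of $\Pi_j$ in $[a_j,a_j+\delta)$. The policy is told of such a point only when $A_j$ reaches it. Blocks of the policy are block moves.

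Every coordinate of $g(s)$ is at most $2\gamma\le\delta$. For coordinate $0$, this holds because steps exist only if $\gamma n\ge1$. Consequently, at all times,

$$0\le a_j-A_j\le2\delta\qquad(j\in\mathcal T\cup\{0\}).\tag{8}$$

By (8) and Lemma 1, all moves are legal. At the end of the policy's run, it has not seen the intervals $[A_j,A_j+2\delta)$. They contain a point with probability at most $2\delta|\mathcal T|=2\varepsilon$. Otherwise the game and the policy have the same tokens, and their rewards differ by at most $2\varepsilon$. By (7), the expected reward of the play is at least $V(n)-O(\varepsilon)$.

*We next compare the play with a fixed strategy.* Let $\omega_i$ and $x_i$ be the position and configuration just after move $i$. Put

$$\eta_i=3\delta-i\delta/D,\qquad Y_i=\max\{\mathrm{val}(\tau):\ \tau\text{ starts at }\omega_i,\ d_\tau(x_i)\le\eta_i\}.$$

Since $\eta_i\ge2\delta$, (8) shows that stopping at once is among these strategies. The final reward is therefore at most the final value of $Y_i$. Also $\mathbb EY_0=\mathrm{Val}_r$.

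Let $E_i$ be the event that move $i+1$ occurs and some strategy $\tau$ from $\omega_i$ satisfies

$$d_\tau(x_i)>\eta_i,\qquad d_\tau(x_{i+1})\le\eta_{i+1}.$$

Apply Lemma 4 conditionally at move $i$, with a union bound over strategies. Since $\mathbb E\varphi(x_i)\le M$, (4) gives

$$\sum_i\mathbb P(E_i)\le DN\cdot\frac{20\gamma M}{(\delta/D)^2}\le20\varepsilon.$$

Now condition on the whole history just before move $i+1$. This fixes the move and $x_{i+1}$, and the outcome of the move has the law prescribed by the game. For each outcome, choose a strategy attaining $Y_{i+1}$. Joining these under the given move produces a strategy $\tau$ from $\omega_i$ whose value is the conditional expectation of $Y_{i+1}$.

Join their plans as well, doing nothing at the root. By (8), this shows $d_\tau(x_{i+1})\le\eta_{i+1}$. Outside $E_i$ we therefore have $d_\tau(x_i)\le\eta_i$, and so $\mathrm{val}(\tau)\le Y_i$.

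Keep $Y_i$ constant after the play ends. We have shown that $\mathbb EY_{i+1}\le\mathbb EY_i+\mathbb P(E_i)$. The expected reward of the play is thus at most $\mathrm{Val}_r+20\varepsilon$. ∎

**Proof of Proposition 4.** We first ignore the early stopping rule and work in the Poisson model.

Extend each $\Pi_j$ to $[-6\delta,\infty)$. Consider the ideal play of $\tau$ in which a ticket bought at $a_j$ delivers the points in $[a_j-6\delta,a_j-5\delta)$. This play has exactly the law of the game. It is independent of the light trajectories and of the randomness in the plan.

Condition on its path through the tree. At each node $v$ on the path, $A$ is a sum of independent contributions from the arms, with mean $z_v$. By Lemma 3, each coordinate $j\in\mathcal T$ has variance at most $8\gamma W/\alpha=4\gamma M$. Coordinate $0$ has variance at most $\gamma z_{v,0}\le2\gamma$, because each arm contributes at most $\gamma$. By Chebyshev's inequality and (4), with probability $1-O(\varepsilon)$ every node on the path satisfies

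$$|A_j-a_{v,j}|\le5\delta\quad(j\in\mathcal T),\qquad A_0\le a_{v,0}+5\delta.\tag{9}$$

Except with probability $17\delta|\mathcal T|=17\varepsilon$, no $\Pi_j$ has a point in $[-6\delta,0)$ or in $[a_j-6\delta,a_j+5\delta)$, where $a$ is the final vector. The second interval is unseen by the ideal play, so its points are independent of that play.

On these events, each ticket interval has been swept before it is needed, and every token produced is delivered. The execution then follows the ideal play. For the selected set $I$, (9) shows that $\Psi_I(\text{tokens},A)$ is within $5\varepsilon$ of the game's reward.

Transfer the execution to the real arms by Lemma 3. The resulting policy is regular with $\zeta=0$. Simulated continuations add at most $2\gamma M\le2\varepsilon$ in expectation to $\sum_{j\in\mathcal T}A_j$, so omitting them from $A$ changes $\mathbb E\Psi_I$ by $O(\varepsilon)$. Lemma 2 now gives expected reward at least $\mathbb E\,\mathrm{val}(\tau)-O(\varepsilon)$.

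It remains to count pulls. On (9), the light pulls and blocks total at most $(1+8\varepsilon)n$. For screening started at $s$, (2) gives

$$0\le U(s)\le w(s)-\frac\Lambda n\,\mathbb E[\text{number of screening pulls}].$$

The expected total weight of the arms entering screening is at most $W$. Screening therefore uses at most $nW/\Lambda=\varepsilon^2n$ pulls in expectation, and more than $\varepsilon n$ with probability at most $\varepsilon$. Early stopping thus occurs with probability $O(\varepsilon)$. ∎

## D Proof of Theorem 1

Propositions 3 and 4 give the guarantee after dividing $\varepsilon$ by an absolute constant. It remains to bound the running time.

The functions $p,U,h,\tilde P$ and the types are computed by backward induction on each chain separately. At most $W/\beta$ arms are screened at time $0$, so the law of $\omega_0$ can be enumerated. The numbers of scales, positions and strategies are bounded in terms of $\varepsilon,J,W$.

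Fix a strategy and a light arm. Let $\xi_{v,s}$ be the probability that the arm has stepped from $s$ by the end of node $v$. Let $v^-$ be the parent of $v$, with $\xi_{v^-,s}=0$ at the root. Each state is visited at most once, so every plan satisfies

$$\xi_{v^-,s}\le\xi_{v,s}\le\iota_{v,s}:=\mathbf 1\{s\text{ is the starting state}\}+\sum_{s''}\xi_{v,s''}\tilde P(s'',s).\tag{10}$$

Conversely, take a solution of (10). At node $v$, step from $s$ with probability

$$\frac{\xi_{v,s}-\xi_{v^-,s}}{\iota_{v,s}-\xi_{v^-,s}},$$

reading $0/0$ as $0$. By induction on nodes and layers, the denominator is the probability that the arm is at $s$ at some time during node $v$. This plan therefore realizes $\xi$.

The arm contributes $\sum_s\xi_{v,s}g(s)$ to $z_v$. Hence its attainable arrays form a polytope, and $d_\tau$ is the value of a linear program. For a fixed strategy, its size is polynomial in that of the instance.

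Rounding the logarithms in $g$ to relative accuracy $\delta/(2M)$ changes each discrepancy by at most $\delta/2$. Accept a strategy when the rounded program has value at most $3.5\delta$. Then every strategy with $d_\tau(x_0)\le3\delta$ is accepted, and every accepted plan has true discrepancy at most $4\delta$, as Proposition 4 requires. The values of strategies are needed only to accuracy $\varepsilon$. ∎

## E Proof of Proposition 5 and Theorem 2

**Proof of Proposition 5.** Put $x=b/n$. We may assume $b\ge1$ and $15x^{1/6}<1$. Let $\pi$ be any policy that requests exactly $n$ samples. We answer some of its requests by simulation, in two ways. The first is a form of sample amplification [21].

*Heavily sampled arms.* Let $t=\lceil x^{1/3}n\rceil$. For every arm, answer requests $t+1,\dots,t+b$ by draws from the posterior predictive law, computed from all answers so far. Call the resulting policy $\pi_1$.

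After at least $t$ samples, the posterior expected Kullback–Leibler divergence from the sampling law to the predictive law is at most $1/t$. In the normal model it is at most $\frac12\log(1+1/t)$. In the Bernoulli model, with posterior mean $\mu$, it is at most $\operatorname{Var}(\theta_i\mid\text{data})/(\mu(1-\mu))\le1/t$.

At most $bn/t$ requests are affected. By the chain rule, the divergence from the joint law of means and history under $\pi$ to that under $\pi_1$ is at most $bn/t^2\le x^{1/3}$. By Pinsker's inequality, $\pi_1$ loses at most $x^{1/6}$ in PCS.

*Lightly sampled arms.* Discard each arm independently with probability $\varrho=x^{1/6}$. Replace each discarded arm by a simulated one, with a fresh mean drawn from its prior, and run $\pi_1$ on this hybrid instance. The hybrid has the original law, and the whole run is independent of the discarded set.

The real and hybrid instances have the same best arm unless the best arm of one of them is discarded. This has probability at most $2\varrho$.

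If some arm receives at least $t+b$ requests, then at least $b$ answers are simulated. Otherwise, given the run, the number of requests to discarded arms has mean $\varrho n\ge2b$ and variance at most $\varrho(t+b)n$. Since $t+b\le3x^{1/3}n$, this number is below $b$ with probability at most

$$\frac{4(t+b)}{\varrho n}\le12x^{1/6}.$$

Stop if more than $n-b$ real pulls would be needed. The total loss is at most $(1+2+12)x^{1/6}$. ∎

**Proof of Theorem 2.** Put $\eta=\varepsilon^6$ and $n'=n-\lfloor\eta n\rfloor$. Form the level instance of Proposition 2, and apply Theorem 1 with budget $n'$ and accuracy $\eta$. The number of pulls is an integer, so it is at most $n'+\lfloor\eta n'\rfloor\le n$. By Propositions 2 and 5,

$$\mathrm{PCS}\ge V(n')-O(\varepsilon)\ge\mathrm{OPT}(n')-O(\varepsilon)\ge\mathrm{OPT}(n)-O(\varepsilon).$$

Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

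## F Proof of Theorem 3

Appendix B gives the level instance for top-$m$ identification. For feasible arm identification, take $J=1$, $W=m+1$ and $L_i=\mathbf 1\{\theta_i\le\theta^\circ\}$. Give reward one when $I$ contains no arm of level $0$ and omits no arm of level $1$. The chains are constructed as in Appendix B.

The proof of Proposition 5 uses the form of the target only when comparing the real and hybrid instances. In both variants, the two target sets coincide unless one of them contains a discarded arm. Each target set is independent of the discarded set and has expected size at most $m$, so this has probability at most $2m\varrho$. Proposition 5 therefore holds with $13+2m$ in place of $15$. The proof of Theorem 2 now applies with $\eta=(\varepsilon/m)^6$. ∎
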